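# Optimal rates and dilation projection methods for strongly monotone inverse variational inequalities with feasible responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex set in a real Hilbert space, and let $f$ be an $L$-Lipschitz continuous and $\eta$-strongly monotone operator known only through its values, with $\kappa=L/\eta>1$. We ask how fast the solution $\xi^*$ of the inverse variational inequality $\mathrm{IVI}(C,f)$ can be approached if every point $\xi$ at which $f$ is evaluated must satisfy $f(\xi)\in C$. A starting point whose value lies in the interior of $C$ is given. We prove that, when $f(\xi^*)$ is a boundary point, the worst-case answer depends on $C$ only through one number $\theta\in(0,1]$, which measures the opening of $C$ at that point. For gradient operators and exact values, the optimal R-linear convergence factor per evaluation is exactly

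$$\frac{(\kappa-1)(1+\theta)}{\kappa-1+(\kappa+1)\theta}.$$

For general operators and $\kappa\ge2$, it is $1-\Theta(\theta/\kappa)$. We also treat values in $\mathbb R^d$ corrupted by Gaussian noise of known covariance $\sigma^2I$, with feasibility required with a prescribed probability. For $\kappa\ge4$, the optimal asymptotic error of the $n$th evaluation point is then, up to absolute constants,

$$\frac{\sigma}{\eta}\sqrt{\frac{\kappa\ln\ln n}{\theta^{3}n}}.$$

In particular, the usual rate $n^{-1/2}$ of stochastic approximation cannot be guaranteed. The upper bounds are attained by two dilation projection methods, which need no knowledge of $\theta$.

**MSC:** 47J20; 62L20; 90C25; 90C60

**Keywords:** Inverse variational inequality; Feasible response; Optimal convergence rate; Strongly monotone; Stochastic approximation

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\ne\mathcal H$ is a closed convex subset with nonempty interior, and $P_C$ is the metric projection onto $C$. Given $f:\mathcal H\to\mathcal H$, the inverse variational inequality $\mathrm{IVI}(C,f)$ asks for $\xi^*\in\mathcal H$ with

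$$f(\xi^*)\in C,\qquad \langle \xi^*,v-f(\xi^*)\rangle\ge0,\quad\forall v\in C. \tag{1}$$

We first review what is known. He [8] gave a projection method for (1), and Luo and Yang [12] obtained unique solvability under restrictions on the Lipschitz and monotonicity constants. He and Dong removed these restrictions.

**Lemma 1.1** ([10, Theorem 3.2]) *For every nonempty closed convex set $C$ and every Lipschitz continuous and strongly monotone $f:\mathcal H\to\mathcal H$, problem (1) has exactly one solution.*

They also proposed the linearly convergent alternating contraction projection method. Rates for monotone and stochastic problems were recently obtained by Smith et al. [16].

In applications to tolls and prices, $\xi$ is a control and $f(\xi)$ is the response of a system that can be observed but has no known formula [9]. The set $C$ consists of the acceptable responses. To evaluate $f$ is to put a control into effect, so we call an evaluation a *trial*, and we call it *feasible* if $f(\xi)\in C$. For an ordinary variational inequality, a projection makes any iterate feasible. Here the constraint concerns the output of the unknown operator, which cannot be projected. For instance, the method of [10] keeps an auxiliary sequence in $C$ but places no such condition on the actual responses.

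The closest work on this requirement concerns pricing in networks, where $f$ is a gradient. Turan and Alizadeh [18] gave a feasible dual method with $O(\sqrt n)$ regret and raised the question of accelerating it. Turan et al. [19] treated compact convex sets and separable, smooth, strongly concave utilities with Lipschitz Hessians. Working on shrunken copies of $C$, they obtained $O(\ln n)$ regret and an $O(\ln n/n)$ last-iterate rate. For noisy values, Anbar [1] modified the Robbins–Monro procedure [15] so that it approaches a scalar root from one side, and Usmanova et al. [20] studied barrier methods for optimization under unknown constraints. These results do not identify the best rate compatible with feasibility on a given set.

In this paper we determine that rate. For $c\in\operatorname{int}C$ and $u\in C$, put

$$r(c)=\operatorname{dist}(c,\mathcal H\setminus C),\qquad \varphi(c,u)=\max\Big\{1,\frac{\|c-u\|}{r(c)}\Big\},\qquad \theta(u)=\frac1{\inf_c\varphi(c,u)}. \tag{2}$$

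At a boundary point of a set in $\mathbb R^d$, the number $\theta(u)$ is Goffin's condition measure [7] of the tangent cone. It equals $1$ at a smooth point and $1/\sqrt k$ at a point of a box with $k$ active constraints. Define

$$q(\kappa,\theta)=\frac{(\kappa-1)(1+\theta)}{\kappa-1+(\kappa+1)\theta},\qquad E_n=\frac\sigma\eta\sqrt{\frac{\kappa\ln\ln n}{\theta^3n}}, \tag{3}$$

where $\theta=\theta(f(\xi^*))$. For operators that are $L$-Lipschitz continuous and $\eta$-strongly monotone, with $\kappa=L/\eta>1$, and for a start with an interior response, we prove the following.

* For gradient operators and exact values, the optimal convergence factor of feasible methods is $q(\kappa,\theta)$ (Theorems 3.1 and 4.1). Since $q\ge1-1/\kappa$, the $\sqrt\kappa$ dependence of accelerated methods [14] is lost at every boundary point of every set.
* For general operators, exact values and $\kappa\ge2$, the optimal factor lies between $1-4\theta/\kappa$ and $1-\theta/(192\kappa)$ (Theorems 3.1 and 5.1).
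* For Gaussian noise in $\mathbb R^d$ and $\kappa\ge4$, the optimal error of the $n$th trial is $E_n$ up to absolute constants (Theorems 3.2 and 5.2). The lower bound persists if any finite number of infeasible trials is tolerated.

Optimality refers to the worst operator and starting point, for each fixed $C$ and each fixed boundary response $f(\xi^*)$. The upper bounds are asymptotic, and only evaluations of $f$ are counted.

## 2 Preliminaries

Fix $0<\eta<L$. We use the following notation.

(i) $\mathcal M$ is the class of $L$-Lipschitz continuous and $\eta$-strongly monotone operators on $\mathcal H$, and $\mathcal G\subset\mathcal M$ consists of those that are gradients.

(ii) $\mathbb B$ is the closed unit ball, $z_+=\max\{z,0\}$, and $N_C(u)$ is the outer normal cone.

(iii) $M(x)=\{v\in C: -x\in N_C(v)\}$ is the set of minimizers of $\langle x,\cdot\rangle$ on $C$.

Thus (1) says that $u^*:=f(\xi^*)\in M(\xi^*)$. By the definition of $M$,

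$$\langle v-v',x-x'\rangle\le0,\qquad v\in M(x),\ v'\in M(x'). \tag{4}$$

**Definition 2.1** A *method* is given $C,\eta,L$, a noise level $\sigma\ge0$, a point $\xi_0$, and the value $u_0=f(\xi_0)\in\operatorname{int}C$. It chooses trials $\xi_1,\xi_2,\dots$, each a measurable function of a random seed and the earlier observations. If $\sigma=0$, the $n$th observation is $f(\xi_n)$. If $\sigma>0$, then $\mathcal H=\mathbb R^d$ and the observation is $f(\xi_n)+\sigma g_n$, where the $g_n$ are standard Gaussian vectors, independent of each other and of the seed. We write $r_0=r(u_0)$.

**Lemma 2.1** *Let $f\in\mathcal M$ and $v\in M(x)$. Then*
$$\eta\|x-\xi^*\|\le\|f(x)-v\|,\qquad \|v-u^*\|\le(1+\kappa)\|f(x)-v\|.$$
*Moreover, $\|u^*-u_0\|\le\kappa L\|\xi_0\|$.*

*Proof* By (4), $\eta\|x-\xi^*\|^2\le\langle f(x)-u^*,x-\xi^*\rangle\le\langle f(x)-v,x-\xi^*\rangle$. This gives the first estimate, and Lipschitz continuity gives the second. Taking $v=u_0$ in (1), we get
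$$\eta\|\xi^*-\xi_0\|^2\le\langle u^*-u_0,-\xi_0\rangle\le L\|\xi^*-\xi_0\|\|\xi_0\|,$$
which gives the third. ∎

The next lemma is a dual description of $\theta$.

**Lemma 2.2** *Let $u$ be a boundary point of $C$, $\theta=\theta(u)$, and $h(\nu)=\sup_{v\in C}\langle\nu,v-u\rangle$.*

(i) *For each $\varepsilon>0$ there are finitely many unit vectors $\nu_i$ and weights $\pi_i>0$ with sum one such that $\|\sum\pi_i\nu_i\|\le\theta+\varepsilon$ and $\sum\pi_ih(\nu_i)\le\varepsilon$.*

(ii) *If $\mathcal H=\mathbb R^d$, then $\theta$ is the least norm of a convex combination of unit vectors of $N_C(u)$. If such a combination, with positive weights, is written as $\sum\pi_i\nu_i=-\theta e$ with $\|e\|=1$, then $\langle\nu_i,e\rangle=-\theta$ for all $i$.*

*Proof* Since $u$ is a boundary point, $\theta=\sup_c r(c)/\|c-u\|$.

(i) Suppose the assertion fails. Then the convex hull of $\{(\nu,h(\nu)):\|\nu\|=1,\ h(\nu)<\infty\}$ has positive distance from $\theta\mathbb B\times(-\infty,0]$. Separation gives $x\in\mathcal H$, $\lambda\ge0$ and $g>0$ such that
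$$\lambda h(\nu)-\langle\nu,x\rangle\ge\theta\|x\|+g$$
for all these $\nu$. As $h\ge0$, we may increase $\lambda$ and then rescale so that $\lambda=1$. The inequality now says that $u+x+(\theta\|x\|+g)\mathbb B\subset C$. This contradicts the formula for $\theta$.

(ii) By Carathéodory's theorem, $d+2$ vectors suffice in (i). Let $\varepsilon\to0$, pass to a convergent subsequence, and discard the weights that tend to zero. Since $h$ is lower semicontinuous, the remaining limit vectors have $h(\nu_i)=0$, so they belong to $N_C(u)$. Their combination $m$ satisfies $\|m\|\le\theta$.

Conversely, $r(c)\le\langle\nu,u-c\rangle$ for every unit normal $\nu$. Hence every convex combination of unit normals has norm at least $\theta$. Minimality of $m$ gives $\langle\nu_i,m\rangle\ge\theta^2$, and averaging over $i$ forces equality. ∎

The following standard fact follows by applying the Baillon–Haddad theorem to $f-\eta I$.

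**Lemma 2.3** (see [2, Theorem 18.15]) *If $f\in\mathcal G$, then $I-\frac2{L+\eta}f$ is $\frac{\kappa-1}{\kappa+1}$-Lipschitz continuous.*

We also need two probabilistic tools.

**Lemma 2.4** (Lévy; see [4, Chap. VII, Sect. 4]) *Let $Y_j\in[0,1]$ be adapted to a filtration $\{\mathcal F_j\}$. Almost surely, $\sum Y_j<\infty$ if and only if $\sum\mathbb E[Y_j\mid\mathcal F_{j-1}]<\infty$.*

**Lemma 2.5** *Suppose that the $n$th observation is $a_n+\sigma g_n$ under $Q$ and $a_n+h_n+\sigma g_n$ under $P$. Here $a_n,h_n$ are functions of the earlier observations and of initial data having the same law under $P$ and $Q$.*

(i) *Let $S$ be a bounded stopping time and $E$ an event determined at time $S$. If $\sum_{n\le S}\|h_n\|^2\le\sigma^2J$ on $E$, then $P(E)\ge e^{-J}Q(E)^2$.*

(ii) *If $\sum_n\|h_n\|^2$ is bounded by a constant, then $P\ll Q$.*

*Proof* Under $Q$, put $W_n=\sum_{l\le n}\langle h_l,g_l\rangle/\sigma$ and $J_n=\sum_{l\le n}\|h_l\|^2/\sigma^2$. For each real $\lambda$, the process $\exp(\lambda W_n-\lambda^2J_n/2)$ is a martingale of mean one. For $\lambda=1$ it is the likelihood ratio $D_n$.

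The Cauchy–Schwarz inequality and the case $\lambda=-1$ give
$$Q(E)^2\le P(E)\,\mathbb E_Q[D_S^{-1}1_E]\le e^JP(E).$$
Under the assumption of (ii), the case $\lambda=2$ shows that $\{D_n\}$ is bounded in $L^2(Q)$, which implies $P\ll Q$. ∎

## 3 Two lower bound theorems

In this section, fix any boundary point $u^*$ of $C$, any $u_0\in\operatorname{int}C$, and any $\bar\xi\in-N_C(u^*)$. Put $\theta=\theta(u^*)$. The method is allowed to know all these data.

The first proof is a resisting oracle argument in the sense of [13]. A feasible method must allow for the operator becoming steep just beyond the region it has explored.

**Theorem 3.1** *Let $\sigma=0$ and $\xi_0=\bar\xi+(u_0-u^*)/\eta$. Consider a method that, for each $f\in\mathcal G$ with $f(\xi_0)=u_0$, almost surely makes only feasible trials. Apply it to $\bar f(\xi)=u^*+\eta(\xi-\bar\xi)$, for which the solution is $\bar\xi$. Then, almost surely,*

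$$\|\xi_n-\bar\xi\|\ge\frac{r_0}{\eta\theta}\,q(\kappa,\theta)^n,\qquad\forall n\ge0. \tag{5}$$

*Proof* We use the variable $x=\eta(\xi-\bar\xi)$, so that $\bar f=u^*+x$. Let $x_n$ correspond to $\xi_n$. For $0<\varepsilon<r_0$, take $\nu_i,\pi_i$ from Lemma 2.2(i), and put
$$s_i(x)=h(\nu_i)-\langle\nu_i,x\rangle,\qquad \bar h=\sum\pi_ih(\nu_i),\qquad \mu=\Big\|\sum\pi_i\nu_i\Big\|.$$
Then $s_i\ge0$ on $C-u^*$ and $s_i(x_0)\ge r_0$. Averaging the latter inequality gives $\mu\ge(r_0-\varepsilon)/\|x_0\|>0$. Write $\sum\pi_i\nu_i=-\mu e$ and define
$$y(x)=\langle e,x\rangle+\bar h/\mu,\qquad \ell_i=s_i+y,\qquad b_i=\nu_i-e.$$
These satisfy

$$\sum\pi_is_i=\mu y,\qquad\nabla\ell_i=-b_i,\qquad\|b_i\|^2=2\langle\nu_i,b_i\rangle. \tag{6}$$

Let $m_{i,n}=\min_{0\le l\le n}\ell_i(x_l)$. We claim that, almost surely,

$$m_{i,n}\le\ell_i(x_{n+1})+\frac{2}{\kappa-1}s_i(x_{n+1}). \tag{7}$$

This is clear if $b_i=0$, since $\ell_i$ is then constant. Otherwise, for $\tau\le\ell_i(x_0)$, consider

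$$f_{i,\tau}(\xi)=u^*+x+(\kappa-1)\big(\tau-\ell_i(x)\big)_+\frac{b_i}{\|b_i\|^2}. \tag{8}$$

This operator belongs to $\mathcal G$ and maps $\xi_0$ to $u_0$. For almost every seed, the method is feasible on $\bar f$ and on all $f_{i,\tau}$ with rational $\tau$. Fix such a seed.

If $\ell_i(x_{n+1})\ge m_{i,n}$, then (7) is trivial. If not, take a rational $\tau$ strictly between these two numbers. The operators $\bar f$ and $f_{i,\tau}$ agree at $\xi_0,\dots,\xi_n$, so the method chooses the same $\xi_{n+1}$ for both. Feasibility for $f_{i,\tau}$ and (6) give
$$s_i(x_{n+1})-\tfrac12(\kappa-1)\big(\tau-\ell_i(x_{n+1})\big)\ge0.$$
Letting $\tau\uparrow m_{i,n}$ proves (7).

We have $m_{i,0}\ge r_0(1+\mu)/\mu$. Suppose that all $m_{i,n}$ are positive. Then $y(x_{n+1})>0$, for otherwise every $s_i(x_{n+1})$ would vanish by (6), contrary to (7). By induction, all $m_{i,n}$ are positive.

Now use (7), Jensen's inequality and (6), with $s_i$ and $y$ evaluated at $x_{n+1}$:
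$$\sum\pi_i\ln\frac{m_{i,n}}{m_{i,n+1}}\le\sum\pi_i\ln\Big(1+\frac2{\kappa-1}\frac{s_i}{s_i+y}\Big)\le\ln\Big(1+\frac2{\kappa-1}\frac\mu{1+\mu}\Big)=-\ln q(\kappa,\mu).$$
Summing these inequalities and comparing the geometric and arithmetic means, we obtain

$$\frac{r_0(1+\mu)}\mu q(\kappa,\mu)^n\le\prod_i m_{i,n}^{\pi_i}\le\sum\pi_i\ell_i(x_n)=(1+\mu)y(x_n). \tag{9}$$

Since $q$ decreases in its second argument,
$$\|x_n\|+\frac\varepsilon\mu\ge\frac{r_0}{\theta+\varepsilon}\,q(\kappa,\theta+\varepsilon)^n.$$
Let $\varepsilon\to0$ along a sequence. As $\mu$ stays away from zero, (5) follows. ∎

*Remark 3.1* In $\mathbb R^d$, a deterministic feasible method cannot improve the worst-case factor by reporting an untried point. Use the normals of Lemma 2.2(ii) in the proof. By (9), some $\tau=m_{i,n}$ is at least $r_0q^n/\theta$. The operator (8) agrees with $\bar f$ at $\xi_0,\dots,\xi_n$, and its solution is $\bar\xi-(\kappa-1)\tau b_i/(L\|b_i\|^2)$, again with response $u^*$. The two solutions are at least $(\kappa-1)\tau/(2L)$ apart.

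With noise, each possible steep region has to be excluded by a statistical test. We place such regions at infinitely many scales, so that the error probabilities of the tests must be summable. A similar mechanism produces the iterated logarithm in Farrell's bound for sequential tests [5].

**Theorem 3.2** *There is an absolute constant $c_*>0$ with the following property. Let $\mathcal H=\mathbb R^d$, $\sigma>0$, $\kappa\ge4$, and $\xi_0=\bar\xi+(u_0-u^*)/(2\eta)$. For every method there is $f\in\mathcal G$ with $f(\xi_0)=u_0$, whose solution $\xi^*$ has response $u^*$, such that*

$$\liminf_{n\to\infty}\ \mathbb P\big(\mathcal E\cap\{\|\xi_n-\xi^*\|\le c_*E_n\}\big)=0. \tag{10}$$

*Here $\mathcal E$ is the event that only finitely many trials are infeasible. In particular, $\limsup_n\|\xi_n-\xi^*\|/E_n\ge c_*$ almost surely on $\mathcal E$.*

*Proof* Write $x=2\eta(\xi-\bar\xi)$ and $f(\xi)=u^*+F(x)$. Then $f\in\mathcal G$ if $F$ is a Lipschitz gradient with $\frac12I\preceq F'\preceq\frac\kappa2I$ almost everywhere.

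Take $\nu_i,\pi_i,e$ from Lemma 2.2(ii), and set
$$s_i(x)=-\langle\nu_i,x\rangle,\quad y(x)=\langle e,x\rangle,\quad\ell_i=s_i+y,\quad b_i=\nu_i-e,\quad\Gamma(x)=\max_i\langle\nu_i,x\rangle.$$
Then
$$\sum\pi_is_i=\theta y,\qquad b_i\in N_C(u^*),\qquad \langle\nu_i,b_i\rangle=1+\theta,\qquad \|b_i\|^2=2+2\theta\le4.$$
The function $\Gamma$ is $1$-Lipschitz, and a feasible trial satisfies $\Gamma(F(x))\le0$. Let $\Pi$ be the orthogonal projection onto the span of the $\nu_i$.

*Step 1: A single perturbation.* Put $K=\kappa/32\ge1/8$, $r_1=1/(40K)$ and $\beta=\theta r_1\le\theta/5$. For $t\in[1,2]$, define
$$\tau=t+150\theta,\qquad a=\frac\tau{2+2\theta+2/K},\qquad\psi(z)=\min\{Kz_+,a\},\qquad\Psi(z)=\int_0^z\psi.$$
Note that $1/20\le a\le76$. Choose a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals one on $\mathbb B$ and vanishes outside $2\mathbb B$, and let
$$G_{i,t}(x)=\nabla\big[\chi(\Pi x/R)\,\Psi(\tau-\ell_i(x))\big].$$
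For a sufficiently large $R$ and some $B$, both independent of $(i,t)$, the map $G=G_{i,t}$ has the following properties.

(a) $G(x)=0$ when $\|\Pi x\|\ge2R$. Also $\|G\|\le B$, and $-\frac12I\preceq G'\preceq(4K+\frac12)I$ almost everywhere.

(b) $G(x)=ab_i$ when $\|\Pi(x+ab_i)\|\le r_1$.

(c) If $\Gamma(x)\le\beta$, then $G(x)=\psi(z)b_i$, where $z=\tau-\ell_i(x)$. If in addition $\Gamma(x+G(x))\le\beta$, then

$$Kz_+/3\le\psi(z)\le s_i(x)+\beta. \tag{11}$$

For (a), observe that $\Psi=O(R)$ and $\psi=O(1)$ on the support of the cutoff. Hence $G'=\chi\psi'\,b_ib_i^{\top}+O(1/R)$.

For (b), note that $z=2a/K$ at $x=-ab_i$. On the stated set we therefore have $z\ge2a/K-2r_1\ge a/K$. We also have $\|\Pi x\|\le153$ there, so it suffices to take $R>153$.

For (c), the formula for $G$ is clear when $z<0$. When $z\ge0$ and $\Gamma(x)\le\beta$, every $s_l(x)$ is at least $-1$ and $y(x)\le153$. The identity $\sum\pi_ls_l=\theta y$ then bounds every $s_l(x)$, and hence bounds $\|\Pi x\|$. So the cutoff is inactive if $R$ is large.

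Now let $w=x+\psi(z)b_i$ satisfy $\Gamma(w)\le\beta$. The inequality $s_i(w)\ge-\beta$ gives the right half of (11). The left half needs proof only when $\psi(z)=a$. In that case $\ell_i(w)=2a/K-z$. On the other hand, $y(w)\ge-\beta/\theta$, so $\ell_i(w)\ge-2\beta/\theta\ge-a/K$. Thus $z\le3a/K$.

*Step 2: A random operator.* Let $\varepsilon_j=1/j!$ and let $j_0$ be large. For $j\ge j_0$, choose independently a fair coin $\omega_j\in\{0,1\}$, an index $i_j$ with law $\pi$, and $t_j$ uniform on $[1,2]$. Let $a_j$ be the value of $a$ at $t_j$. Starting from $F_{j_0-1}=I$ and $x^*_{j_0-1}=0$, define
$$F_j(x)=F_{j-1}(x)+\omega_j\varepsilon_jG_{i_j,t_j}\Big(\frac{x-x^*_{j-1}}{\varepsilon_j}\Big),\qquad x_j^*=x^*_{j-1}-\omega_j\varepsilon_ja_jb_{i_j}.$$
For large $j_0$ we have $2R\varepsilon_j<r_1\varepsilon_{j-1}$. By (b) and induction,

$$F_j(x)=x-x_j^*\qquad\text{whenever }\|\Pi(x-x_j^*)\|\le r_1\varepsilon_j. \tag{12}$$

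Each perturbation is therefore supported where the preceding map has derivative $I$. By (a),
$$\tfrac12I\preceq F_j'\preceq(\tfrac32+\tfrac\kappa8)I\preceq\tfrac\kappa2I.$$
The limits $F=\lim F_j$ and $x^*=\lim x_j^*$ exist and, for large $j_0$, satisfy

$$\max\Big\{\sup_x\|F(x)-F_j(x)\|,\ \|x^*-x_j^*\|\Big\}\le\frac{2B\varepsilon_j}{j+1}\le\beta\varepsilon_j. \tag{13}$$

Thus $f\in\mathcal G$, $F(x^*)=0$ and $-x^*\in N_C(u^*)$. It follows that $\xi^*=\bar\xi+x^*/(2\eta)$ is the solution and has response $u^*$.

All perturbations vanish where $\|\Pi x\|\ge2R\varepsilon_{j_0}$, and $\Pi x_0\ne0$ because $u_0$ is interior. Hence $f(\xi_0)=u_0$ for large $j_0$.

*Step 3: An auxiliary experiment.* Put $c_1=32\cdot453\cdot302^2$, $N_{j_0-1}=0$, and
$$N_j=\Big\lfloor\frac{\kappa\sigma^2\ln j}{8c_1\theta^3\varepsilon_j^2}\Big\rfloor,\qquad j\ge j_0.$$
For large $j_0$ this sequence is strictly increasing. Block $j$ consists of the trials with $N_{j-1}<n\le N_j$.

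In the auxiliary experiment, block $j$ is answered using $F_j$ in place of $F$. By (13), the sum of the squared changes in the means is at most a constant times $\sum j^{-2}\ln j$. By Lemma 2.5(ii), with the random parameters included in the initial data, every almost sure statement for the auxiliary experiment also holds for the true one.

We work in the auxiliary experiment. Let $\mathcal F_j$ be generated by the seed, the parameters with index at most $j$, and the first $N_j$ observations. Define
$$V_j=\{\Gamma(F_j(x_n))>\beta\varepsilon_j\text{ for some }n\text{ in block }j\},$$
$$A_j=\{\Gamma(F_{j-1}(x_n))\le\beta\varepsilon_j\text{ for all }n\text{ in block }j\}\cap\{\|x_{N_j}-x^*_{j-1}\|\le\varepsilon_j\}.$$
By (13), the event $V_j$ implies that some trial in block $j$ is infeasible for $f$.

*Step 4: The estimate for one block.* Condition on $\mathcal F_{j-1}$. Let $Q$ be the law of the observations in block $j$ when $\omega_j=0$, and let $P_{i,t}$ be their law when $(\omega_j,i_j,t_j)=(1,i,t)$. Put $Q_j=Q(A_j)$. We prove

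$$\mathbb P(V_j\mid\mathcal F_{j-1})\ge\frac{Q_j^2}{32\sqrt j}. \tag{14}$$

Write $\hat x_n=(x_n-x^*_{j-1})/\varepsilon_j$. Call a trial of the block *bad for $(i,t)$* if
$$\Gamma\big(F_{j-1}(x_n)+\varepsilon_jG_{i,t}(\hat x_n)\big)>\beta\varepsilon_j.$$
Let $D_{i,t}$ be the event that a bad trial occurs and that

$$\sum\varepsilon_j^2\|G_{i,t}(\hat x_n)\|^2\le\tfrac12\sigma^2\ln j, \tag{15}$$

where the sum runs over the trials of the block preceding the first bad one.

Fix a sequence of trials in $A_j$. Call a trial *near* if $\|\Pi\hat x_n\|\le2R$. Other trials contribute nothing to (15). By (12), near trials satisfy $F_{j-1}(x_n)=\varepsilon_j\hat x_n$ and $\Gamma(\hat x_n)\le\beta$, so (c) applies to them.

Given $t$, let $T$ be the first near trial with $y(\hat x_T)\le t$. It exists, because the last trial qualifies, and it does not depend on $i$. The numbers $s_i(\hat x_T)+\beta$ are nonnegative with $\pi$-mean at most $3\theta$. Hence they are at most $6\theta$ on a set of indices of $\pi$-measure at least $1/2$. For these indices,
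$$\tau-\ell_i(\hat x_T)>144\theta\ge3\big(s_i(\hat x_T)+\beta\big)/K,$$
so trial $T$ is bad by (11).

For such a pair $(i,t)$, consider a trial with a nonzero term in (15). It is near, it precedes $T$, and $z=\tau-\ell_i(\hat x_n)>0$. Thus $y(\hat x_n)>t$ and $s_i(\hat x_n)<150\theta$. Since the trial is not bad, (11) gives $\|G_{i,t}(\hat x_n)\|\le302\theta$ and $z\le453\theta/K$. The sum in (15) is therefore at most
$$(302\theta\varepsilon_j)^2\ \#\{n\text{ in block }j:\ 0<t+150\theta-\ell_i(\hat x_n)\le453\theta/K\}.$$
For every $i$, the mean of this expression over $t\in[1,2]$ is at most $c_1N_j\varepsilon_j^2\theta^3/\kappa\le\frac18\sigma^2\ln j$. By Markov's inequality, it exceeds $\frac12\sigma^2\ln j$ on a set of pairs of measure at most $1/4$.

Consequently, each sequence in $A_j$ belongs to $D_{i,t}$ for a set of pairs of measure at least $1/4$. The mean of $Q(D_{i,t})$ is thus at least $Q_j/4$. Whether a trial is bad is determined before its response is observed, so Lemma 2.5(i) gives $P_{i,t}(D_{i,t})\ge j^{-1/2}Q(D_{i,t})^2$. Jensen's inequality and $\mathbb P(\omega_j=1)=1/2$ now yield (14).

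*Step 5: Conclusion.* On $\mathcal E$, only finitely many $V_j$ occur. Lemma 2.4 and (14) give $\sum Q_j^2j^{-1/2}<\infty$ almost surely on $\mathcal E$. By the Cauchy–Schwarz inequality, $\sum Q_j/j<\infty$ there as well. Put $\mathcal J=\{j:\omega_j=0\}$. A second application of Lemma 2.4 shows that $\sum_{j\in\mathcal J}1_{A_j}/j<\infty$ almost surely on $\mathcal E$. By Step 3, this also holds in the true experiment.

Since $\ln\ln N_j\sim\ln j$, we have $\varepsilon_j\sim\eta E_{N_j}/\sqrt{8c_1}$. Take $c_*=1/(12\sqrt{c_1})$. For large $j$, the inequality $\|\xi_{N_j}-\xi^*\|\le c_*E_{N_j}$ implies $\|x_{N_j}-x^*\|\le\varepsilon_j/2$. On $\mathcal E$, for large $j\in\mathcal J$, this implies $A_j$ by (13). Hence, almost surely,

$$1_{\mathcal E}\sum_{j\in\mathcal J}\frac1j\,1\{\|\xi_{N_j}-\xi^*\|\le c_*E_{N_j}\}<\infty,\qquad\sum_{j\in\mathcal J}\frac1j=\infty. \tag{16}$$

By Fubini's theorem, we can fix the parameters, and hence $f$ and $\mathcal J$, so that (16) still holds almost surely. Average the indicators of the events in (10) along $n=N_j$, $j\in\mathcal J$, with weights $1/j$. These averages tend to zero almost surely, and therefore in expectation. This proves (10). The last assertion follows from Fatou's lemma. ∎

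*Remark 3.2* If the method is feasible with positive probability on this $f$, then (10) shows that $\sqrt n\,\|\xi_n-\xi^*\|$ is not bounded in probability. The iterated logarithm here thus describes more than rare fluctuations. When infeasible trials are allowed, the usual Robbins–Monro analysis gives mean square error $O(d\sigma^2/(\eta^2n))$.

## 4 A dilation projection method

In this section and the next we may assume that $C$ is bounded. Indeed, replace $C$ by $C\cap(u_0+(\kappa L\|\xi_0\|+1)\mathbb B)$. By Lemma 2.1, this changes neither the solution nor the set near $u^*$. It also preserves $\theta=\theta(u^*)$, because moving $c$ towards $u^*$ does not increase $\varphi(c,u^*)$.

The method takes projection steps for a small copy of $C$ placed inside $C$, and gradually dilates that copy. Safety margins appear in [18, 19], and homothetic copies are used in a different setting in [6]. To reach the exact rate, we must dilate as fast as the contraction permits and move the center of dilation to the right place.

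Fix $\rho\in(0,1)$ and $\Lambda\ge1$. A *frame* is a triple $Z=(s,z,\delta)\in[0,1]\times\mathcal H\times(0,\infty)$ such that, with $Z(v):=sv+z$,

$$Z(v)+\Lambda\delta\mathbb B\subset C,\qquad\forall v\in C. \tag{17}$$

Convex combinations of frames are frames. If $c\in\operatorname{int}C$ and $t=\Lambda\delta/r(c)\le1$, then $Z[c,\delta]:=(1-t,tc,\delta)$ is a frame, and

$$Z[c,\delta](v)-v=\Lambda\delta\,\frac{c-v}{r(c)}. \tag{18}$$

**The dilation rule.** Put $c_0=u_0$ and $\Delta_j=r_0e^{-j^2}/\Lambda$. The frames $Z_k=(s_k,z_k,\delta_k)$ start at $Z_0=Z[c_0,\Delta_0]$ and move along the polygonal path
$$Z[c_0,\Delta_0]\to Z[c_0,\Delta_1]\to Z[c_1,\Delta_1]\to Z[c_1,\Delta_2]\to Z[c_2,\Delta_2]\to\cdots.$$
Segments of length zero are skipped. Given the current point $v_k\in C$, let $Z_{k+1}$ be the farthest point of the current segment that satisfies

$$\rho\big(\delta_k+\|Z_{k+1}(v_k)-Z_k(v_k)\|\big)\le\delta_{k+1}. \tag{19}$$

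Stage $j\ge1$ begins when $Z_k=Z[c_{j-1},\Delta_j]$ and consists of the next two segments. At its beginning, choose $c_j$ with

$$r(c_j)\ge r_0/j,\qquad\varphi(c_j,v_k)\le\inf\{\varphi(c,v_k):r(c)\ge r_0/j\}+1/j. \tag{20}$$

Since $je^{-j^2}<1$, all the frames are well defined. Also $s_k>0$ for $k\ge1$, and $\rho\delta_k\le\delta_{k+1}\le\delta_k$.

For a frame $Z$ with $s>0$ and a step size $\gamma>0$, define $S_Z(x,g)=(x^+,v^+)$ by

$$v^+=P_C\Big(\frac{g-z-x/\gamma}s\Big),\qquad x^+=x-\gamma\big(g-Z(v^+)\big). \tag{21}$$

For $g=f(x)$, this is the projection step of [8] applied to the set $sC+z$. The characterization of $P_C$ gives $v^+\in M(x^+)$. If $v\in M(x)$, then (4) gives $\langle Z(v^+)-Z(v),g-Z(v^+)\rangle\ge0$, and hence

$$\|g-Z(v^+)\|\le\|g-Z(v)\|. \tag{22}$$

**Algorithm 4.1** (The dilation projection method)

Step 1: Set $\rho=\frac{\kappa-1}{\kappa+1}$, $\Lambda=1$, $\gamma=\frac2{L+\eta}$ and $x_0=\xi_0$. Choose $v_0\in M(x_0)$ and set $k:=0$.

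Step 2: Determine $Z_{k+1}$ by the dilation rule.

Step 3: Compute $(x_{k+1},v_{k+1})=S_{Z_{k+1}}(x_k,f(x_k))$ and make the trial $\xi_{k+1}=x_{k+1}$. Set $k:=k+1$ and go to Step 2.

The following lemma contains the geometric part of the analysis of both our methods.

**Lemma 4.1** *Let $f\in\mathcal M$ and $v_k\in M(x_k)$, and let $\{Z_k\}$ follow the dilation rule. Suppose that $\|f(x_k)-Z_k(v_k)\|\le\Lambda\delta_k$ for all $k$. Then $f(x_k)\in C$ for all $k$, and*

(i) $\displaystyle\limsup_k\frac{\eta\|x_k-\xi^*\|}{\delta_k}\le\frac{2\Lambda}\theta$;

(ii) $\displaystyle\limsup_k\delta_k^{1/k}\le\frac{\rho(\theta+\Lambda)}{\theta+\rho\Lambda}$;

(iii) $\displaystyle\limsup_k\sum_{l\le k}\frac{\delta_k^2}{\delta_l^2}\le\frac{6\Lambda}{(1-\rho)\theta}$.

*Proof* Feasibility follows from (17).

Suppose that the move from $Z_k$ to $Z_{k+1}$ belongs to stage $j$, and put
$$\varphi_k=\max\{\varphi(c_{j-1},v_k),\varphi(c_j,v_k)\}\le j\operatorname{diam}(C)/r_0.$$
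Let $A\ge\varphi_k$. On a segment with a fixed center, (18) shows that (19) holds whenever $\delta_{k+1}\ge q_A\delta_k$, where
$$q_A=\frac{\rho(1+\Lambda A)}{1+\rho\Lambda A}<1.$$
So the move either reduces $\delta_k$ by at least this factor or completes the segment.

On a segment that changes the center, the values of the two endpoint frames at $v_k$ differ by at most $2\Lambda A\delta_k$. So the move either covers at least the fraction $(1-\rho)/(2\Lambda A)$ of the segment or completes it. The first of these arguments also applies to the initial segment. Hence every segment is completed in finitely many moves.

In stage $j$, the frame $Z_k$ is a convex combination of $Z[c_{j-1},\delta_k]$ and $Z[c_j,\delta_k]$. Therefore

$$\|f(x_k)-v_k\|\le\Lambda\delta_k(1+\varphi_k)\le2\Lambda\varphi_k\delta_k. \tag{23}$$

By Lemma 2.1, $\|v_k-u^*\|=O(je^{-j^2})$. Thus $\varphi(c,v_k)-\varphi(c,u^*)\to0$, uniformly over the centers with $r(c)\ge r_0/j$. Every fixed interior point eventually competes in (20). It follows that $\varphi(c_j,u^*)\to1/\theta$, and hence $\varphi_k\to1/\theta$. Now (i) follows from (23) and Lemma 2.1.

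Fix $A>1/\theta$, and call $l$ *exceptional* if $\delta_{l+1}>q_A\delta_l$. Apart from finitely many, every exceptional index has $\delta_{l+1}=\Delta_j$ for some $j$. For each large $j$, the number of these indices is at most
$$J_A=2+\frac{2\Lambda A}{1-\rho}.$$
In stage $j$ we have $\rho^k\le\delta_k/\delta_0\le e^{-j^2}$. So only $O(\sqrt k)$ indices below $k$ are exceptional, and $\limsup\delta_k^{1/k}\le q_A$.

In the sum in (iii), the term $l=k$ and the nonexceptional indices contribute at most $1/(1-q_A^2)$. The exceptional indices $l<k$ contribute at most $J_A+o(1)$, because $\Delta_j/\Delta_{j-1}\to0$. Finally,
$$\frac1{1-q_A^2}+J_A\le\frac{1+\rho\Lambda A}{1-\rho}+J_A\le\frac{6\Lambda A}{1-\rho}.$$
Letting $A\downarrow1/\theta$ proves (ii) and (iii). ∎

**Theorem 4.1** *Let $\sigma=0$, $f\in\mathcal G$, and $f(\xi_0)\in\operatorname{int}C$. Every trial of Algorithm 4.1 is feasible, and*
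$$\limsup_{n\to\infty}\|\xi_n-\xi^*\|^{1/n}\le q\big(\kappa,\theta(f(\xi^*))\big).$$

*Proof* Put $p_k=f(x_k)-Z_k(v_k)$, so that $p_0=0$. Suppose that $\|p_k\|\le\delta_k$. By (21),
$$\gamma p_{k+1}=(I-\gamma f)(x_k)-(I-\gamma f)(x_{k+1}).$$
Lemma 2.3, (22) and (19) give
$$\|p_{k+1}\|\le\rho\|f(x_k)-Z_{k+1}(v_{k+1})\|\le\rho\|f(x_k)-Z_{k+1}(v_k)\|\le\delta_{k+1}.$$
Hence Lemma 4.1 applies with $\Lambda=1$. Since $\rho(\theta+1)/(\theta+\rho)=q(\kappa,\theta)$, parts (i) and (ii) give the result. ∎

*Remark 4.1* By Theorem 3.1, this factor cannot be improved at any boundary point of any $C$. The proof of Theorem 4.1 uses the gradient property only through Lemma 2.3. So $q(\kappa,\theta)$ is also the exact optimal factor for the larger class of operators satisfying the conclusion of that lemma.

## 5 A dilation extragradient projection method

We now allow any $f\in\mathcal M$, as well as noisy values. The dilation rule is unchanged, and the projection step is replaced by an extragradient step [11]. When $\sigma>0$, fix a failure probability $\alpha\in(0,1)$ and put

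$$B_k=16\Big(48d\kappa+\ln\frac{2(k+1)^2}\alpha\Big). \tag{24}$$

**Algorithm 5.1** (The dilation extragradient projection method)

Step 1: Set $\rho=1-\frac1{24\kappa}$, $\Lambda=3$, $\gamma=\frac1{2L}$ and $x_0=\xi_0$. Choose $v_0\in M(x_0)$ and set $k:=0$.

Step 2: Determine $Z_{k+1}$ by the dilation rule. Put $m_k=1$ if $\sigma=0$, and $m_k=\lceil\sigma^2B_k/\delta_{k+1}^2\rceil$ otherwise.

Step 3: Make $m_k$ trials at $x_k$, with mean observation $f(x_k)+\zeta_k$. Compute
$$(y_k,v_k')=S_{Z_{k+1}}\big(x_k,f(x_k)+\zeta_k\big).$$

Step 4: Make $m_k$ trials at $y_k$, with mean observation $f(y_k)+\zeta_k'$. Compute
$$(x_{k+1},v_{k+1})=S_{Z_{k+1}}\big(x_k,f(y_k)+\zeta_k'\big).$$
Set $k:=k+1$ and go to Step 2.

Without noise, the extragradient step is known not to increase the residual [3]. We adapt the argument based on cyclic monotonicity in [17]. What matters here is that the errors enter quadratically, with coefficients independent of $\kappa$.

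**Lemma 5.1** *Let $f\in\mathcal M$, $\gamma=1/(2L)$, $v\in M(x)$, and*
$$(y,v')=S_Z(x,f(x)+\zeta),\qquad(x^+,v^+)=S_Z(x,f(y)+\zeta').$$
*Then $p=f(x)-Z(v)$ and $p^+=f(x^+)-Z(v^+)$ satisfy*
$$\|p^+\|^2\le\Big(1-\frac1{6\kappa}\Big)\|p\|^2+4\big(\|\zeta\|^2+\|\zeta'\|^2\big).$$

*Proof* Put
$$w=\frac{x-y}\gamma=f(x)+\zeta-Z(v'),\qquad w^+=\frac{x-x^+}\gamma=f(y)+\zeta'-Z(v^+).$$
Direct expansion gives
$$\begin{aligned}&\langle p,x-y\rangle+\langle w-\zeta,y-x^+\rangle+\langle p^+,x^+-x\rangle\\&\quad=\langle f(x^+)-f(x),x^+-x\rangle+s\big[\langle x,v^+-v\rangle+\langle y,v-v'\rangle+\langle x^+,v'-v^+\rangle\big].\end{aligned}$$
Each term in the bracket is nonnegative by the definition of $M$. So the right side is at least $\eta\gamma^2\|w^+\|^2$. Multiplying by $2/\gamma$ and expanding the inner products, we obtain
$$\|p^+\|^2\le\|p\|^2-\|p-w\|^2-\|w-w^+\|^2-\frac{\|w^+\|^2}\kappa+\|p^+-w^+\|^2+2\langle\zeta,w-w^+\rangle.$$
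Lipschitz continuity gives $\|p^+-w^+\|\le\frac12\|w-w^+\|+\|\zeta'\|$. Hence the last two terms are together at most $\frac34\|w-w^+\|^2+4\|\zeta\|^2+2\|\zeta'\|^2$. The assertion now follows from $5+\kappa\le6\kappa$ and the Cauchy–Schwarz estimate
$$\|p\|^2\le(1+4+\kappa)\Big(\|p-w\|^2+\frac{\|w-w^+\|^2}4+\frac{\|w^+\|^2}\kappa\Big).\qquad∎$$

We measure the accumulated noise by

$$X_0=0,\qquad X_{k+1}=\rho^2X_k+\frac{4(\|\zeta_k\|^2+\|\zeta_k'\|^2)}{\delta_{k+1}^2}. \tag{25}$$

**Lemma 5.2** *Suppose that $X_k\le1$ for all $k$. Then the conclusions of Lemma 4.1 hold for Algorithm 5.1, all its trials are feasible, and for large $k$,*

$$\max\{\|x_k-\xi^*\|,\|y_k-\xi^*\|\}\le\frac{8\delta_{k+1}}{\eta\theta}. \tag{26}$$

*Proof* Let $p_k=f(x_k)-Z_k(v_k)$ and $\tilde p_k=f(x_k)-Z_{k+1}(v_k)$. We show by induction that $\|p_k\|^2\le(1+X_k)\delta_k^2$. This holds for $k=0$. If it holds for $k$, then (19) gives
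$$\|\tilde p_k\|\le\sqrt{1+X_k}\ \delta_{k+1}/\rho.$$
Since $1-1/(6\kappa)\le\rho^4$, Lemma 5.1 and (25) give the claim for $k+1$. In particular $\|p_k\|\le3\delta_k$, so Lemma 4.1 applies and the trials at $x_k$ are feasible.

As $\rho\ge23/24$, we have $\|\tilde p_k\|\le\frac32\delta_{k+1}$. Also, $X_{k+1}\le1$ gives $\|\zeta_k\|\le\frac12\delta_{k+1}$. By (22),
$$L\|y_k-x_k\|\le\tfrac12\|\tilde p_k+\zeta_k\|\le\delta_{k+1}.$$
Thus $\|f(y_k)-Z_{k+1}(v_k)\|\le3\delta_{k+1}$, and $f(y_k)\in C$ by (17). Finally, (26) follows from Lemma 4.1(i), the bound $\delta_k\le\frac{24}{23}\delta_{k+1}$, and the last display. ∎

**Theorem 5.1** *Let $\sigma=0$, $f\in\mathcal M$, $f(\xi_0)\in\operatorname{int}C$, and $\theta=\theta(f(\xi^*))$. Every trial of Algorithm 5.1 is feasible, and*
$$\limsup_{n\to\infty}\|\xi_n-\xi^*\|^{1/n}\le1-\frac\theta{192\kappa}.$$

*Proof* Here $X_k=0$, so Lemma 5.2 applies. The bound in Lemma 4.1(ii) equals
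$$1-\frac{(1-\rho)\theta}{\theta+3\rho}\le1-\frac\theta{96\kappa}.$$
Each iteration makes two trials, so the result follows from (26). ∎

Since $\mathcal G\subset\mathcal M$, and $1-q(\kappa,\theta)\le4\theta/\kappa$ for $\kappa\ge2$, Theorem 3.1 shows that this estimate has the optimal order. Our last theorem matches Theorem 3.2.

**Theorem 5.2** *Let $\mathcal H=\mathbb R^d$, $\sigma>0$, $f\in\mathcal M$, $f(\xi_0)\in\operatorname{int}C$, and $\theta=\theta(f(\xi^*))$. With probability at least $1-\alpha$, every trial of Algorithm 5.1 is feasible and*
$$\|\xi_n-\xi^*\|\le1400\,E_n\qquad\text{for all sufficiently large }n.$$

*Proof* The batch size $m_k$ is chosen before the observations of iteration $k$. Hence the variables
$$U_k=m_k\big(\|\zeta_k\|^2+\|\zeta_k'\|^2\big)/\sigma^2$$
are independent and chi-square with $2d$ degrees of freedom. By (24), $B_{l+1}-B_l\le32\le(1-\rho)B_l$, so $B_{l+1}\le B_l/\rho$. It follows from (25) that
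$$X_{k+1}\le4\sum_{l\le k}\rho^{2(k-l)}\frac{U_l}{B_l}\le\frac4{B_k}\sum_{l\le k}\rho^{k-l}U_l.$$
Moreover,
$$\mathbb E\exp\Big(\frac14\sum_{l\le k}\rho^{k-l}U_l\Big)\le\prod_{i\ge0}\Big(1-\frac{\rho^i}2\Big)^{-d}\le e^{24d\kappa}.$$
Markov's inequality gives
$$\mathbb P(X_{k+1}>1)\le e^{24d\kappa-B_k/16}\le\frac\alpha{2(k+1)^2}.$$
These probabilities sum to less than $\alpha$. From now on we assume that $X_k\le1$ for all $k$. By Lemma 5.2, all trials are then feasible.

Suppose that trial $n$ is made in iteration $k$. Then
$$n\le2(k+1)+2\sigma^2B_k\sum_{l\le k+1}\delta_l^{-2}.$$
We have $B_k\sim32\ln k$, and $k\delta_k^2\to0$ by Lemma 4.1(ii). The bound in Lemma 4.1(iii) is $432\kappa/\theta$. Consequently,
$$n\delta_{k+1}^2\le(27648+o(1))\,\frac{\sigma^2\kappa\ln k}\theta.$$
On the other hand, $n\ge m_{k-1}\ge\sigma^2/\delta_k^2$, which grows exponentially in $k$. Thus $\ln k\le\ln\ln n+O(1)$. Substituting in (26) and using $8\sqrt{27648}<1400$ completes the proof. ∎

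*Remark 5.1* The dimension and the failure probability affect how large $n$ must be, but not the constant. The projections and the choices (20) involve only the known set $C$ and require no trials.

## 6 Examples

**Example 6.1** Let $C$ be a box in $\mathbb R^d$, and suppose that $k\ge1$ constraints are active at $u^*$. Their unit normals are orthonormal. A unit vector in the cone they generate has coefficients summing to at least one, so Lemma 2.2(ii) gives $\theta=1/\sqrt k$. The optimal factor for gradient operators is therefore
$$q=1-\frac2{(\kappa-1)\sqrt k+\kappa+1}.$$
For $\kappa\ge4$, the optimal error under noise has order
$$\frac\sigma\eta\,\kappa^{1/2}k^{3/4}\sqrt{\frac{\ln\ln n}n}.$$
Inactive constraints have no effect on either rate. The same formulas hold for the positive semidefinite cone with the Frobenius norm, when $u^*$ has a kernel of dimension $k$. In that case the trace plays the role of the sum of coefficients.

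**Example 6.2** Let $U$ be a $1/L$-strongly concave utility on $\mathbb R^d$ with $1/\eta$-Lipschitz gradient. The demand at the price $-\xi$ is
$$f(\xi)=\arg\max_u\{U(u)+\langle\xi,u\rangle\}.$$
Then $f\in\mathcal G$, and (1) says that $f(\xi^*)$ maximizes $U$ on $C$. This is the pricing model of [19], with the curvature bounds imposed on the whole space and without separability or Lipschitz Hessians. Started from a price with interior demand, Algorithm 4.1 keeps every demand in $C$ and converges linearly.

Conversely, every operator in $\mathcal G$ arises from such a utility by convex conjugation. Theorem 3.1 therefore shows that no pricing rule that is feasible for this whole class has a better worst-case factor. At a smooth boundary point, the optimal factor is exactly $1-1/\kappa$.

## 7 Concluding remarks

We have determined the cost of keeping all responses feasible while solving a Lipschitz continuous and strongly monotone inverse variational inequality from an interior start. The constraint set enters only through its opening $\theta$ at the optimal response. With exact values and $\kappa\ge2$, each additional digit asymptotically costs on the order of $\kappa/\theta$ trials in the worst case, and for gradient operators the exact factor is given by (3). With Gaussian noise in finite dimensions and $\kappa\ge4$, the optimal squared error of the $n$th trial has order $\sigma^2\kappa\ln\ln n/(\eta^2\theta^3n)$. The exact constants for general operators in $\mathcal M$ and for noisy values are not determined here.
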